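# What the first moment and c-statistic determine when the linear predictor is log-concave

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome prevalence $m$ and the c-statistic $c$ identify a distribution of risks once a suitable two-parameter family has been chosen, but the conclusions then depend on that choice. We replace the family by one shape assumption: the logit of the calibrated risk has a log-concave density among controls. This covers beta and logit-normal risks, and logistic models with any number of jointly log-concave predictors. Under this assumption we prove three results.

1. We find the exact range of net benefit at every threshold. Its endpoints are attained by truncated exponential and asymmetric Laplace distributions.
2. The Hanley–McNeil formula is exactly the largest possible variance of the sample c-statistic whenever there are at least two controls per case.
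3. If $c\ge(\sqrt5-1)/2\approx0.618$, the information per subject about the calibration slope exceeds $(2-1/c)^2$ times the Brier score. The constant is sharp as $m\to0$, and the inequality can fail for every smaller $c>1/2$.

## Background

Planning the external validation of a risk prediction model requires a distribution for the risks in the target population (Riley et al. 2021; Pavlou et al. 2021). Often only $m$ and $c$ are available. Sadatsafavi, Lee, and Petkau (2024) proved that these two numbers identify a member of any family of continuous, strictly increasing distribution functions in which two quantiles identify a member. Their result is now used in Bayesian sample size and Value of Information calculations (Sadatsafavi et al. 2025). It leaves open how wrong such calculations can be when the family is wrong.

Some assumption is unavoidable. Risks concentrated near zero and near one other value can match any $\{m,c\}$ while carrying almost no information about the calibration slope. Earlier bounds mostly concern classes broad enough to include such distributions. Baíllo, Cárcamo, and Mora-Corral (2021) describe the extreme Lorenz curves with a given Gini index. Birnbaum and Klose (1957) bound the variance of the sample c-statistic for arbitrary and for stochastically ordered distributions, and Bamber (1975) does so for concave receiver operating characteristic (ROC) curves. In practice, investigators use the smaller formula of Hanley and McNeil (1982), derived from an exponential model that was conservative among those they compared, or its symmetrized version (Newcombe 2006).

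We show that log-concavity is enough to obtain exact bounds. It has been used to estimate ROC curves from individual data (Rufibach 2012) but not, to our knowledge, for the present purpose. Our first two theorems build on the crossing argument of Sadatsafavi, Lee, and Petkau, and on the comparison with piecewise exponential densities used in log-concave moment problems (Fradelizi and Guédon 2006; Eskenazis, Nayar, and Tkocz 2018). The third requires a sharp inequality between the Gini index and the variance of logarithms, which we prove in the Appendix.

## Notation and definitions

Let $\pi$ be the calibrated risk, so that $P(Y=1\mid\pi)=\pi$, with mean $m\in(0,1)$ and c-statistic $c\in(1/2,1)$. Put $\eta=\operatorname{logit}\pi$ and $X=\eta-\operatorname{logit}m$. If $X$ has density $f$ among controls ($Y=0$), it has density $e^xf(x)$ among cases ($Y=1$). Conversely, any $m$ and any density $f$ with $\int e^xf=1$ define a distribution of risks, whose c-statistic depends only on $f$.

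**The class.** Let $\mathcal L_c$ be the set of such densities that are log-concave and have c-statistic $c$. Because $1/(1+e^\eta)$ is log-concave, it is sufficient that $\eta$ have a log-concave density in the whole population. This holds for all beta and logit-normal risks. It also holds when $\eta$ is a nonconstant affine function of predictors with a log-concave joint density (Prékopa 1973). Exchanging cases and controls gives the *mirror image* $e^{-x}f(-x)$, which is again in $\mathcal L_c$.

**Net benefit.** For $\lambda>0$, define the false and true positive rates and their weighted difference:

$$u_f(\lambda)=\int_{\log\lambda}^\infty f,\qquad v_f(\lambda)=\int_{\log\lambda}^\infty e^xf,\qquad V_f(\lambda)=v_f(\lambda)-\lambda u_f(\lambda).$$

A risk threshold $t$ corresponds to $\lambda_t=t(1-m)/\{m(1-t)\}$, and the net benefit (Vickers and Elkin 2006) at $t$ is $mV_f(\lambda_t)$. The ROC curve is the concave function $R_f(u)=\inf_\lambda\{V_f(\lambda)+\lambda u\}$, with area $c$. Its slope at $u\in(0,1)$ is the solution $\lambda$ of $u_f(\lambda)=u$.

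**Two families.** Given a shape $h$ and a scale $\rho>0$, let $W$ have densities proportional to $e^{-\rho w/2}h(w)$ among controls and $e^{\rho w/2}h(w)$ among cases. The log-likelihood ratio $X$ is $\rho W$ plus a constant. We use the following shapes, with $0\le\omega\le1$:

- *truncated exponential:* $h(w)=e^{-\omega w}$ on $0<w<1/(1-\omega)$, and the reflections of these shapes;
- *asymmetric Laplace:* the density of $\omega Z-(1-\omega)Z'$, where $Z,Z'$ always denote independent standard exponential variables.

As $\rho$ increases, $W$ increases stochastically among cases and decreases among controls. For each shape, the c-statistic thus rises strictly from $1/2$ to $1$ over the scales for which both densities exist, and exactly one scale gives the value $c$. Call the resulting families $\mathcal T_c$ and $\mathcal A_c$, respectively.

By dominated convergence, the c-statistic is jointly continuous in $(\omega,\rho)$, so the chosen scale is continuous in $\omega$. Each family is therefore an arc indexed by a compact interval, the two halves of $\mathcal T_c$ meeting at $\omega=0$. The probabilities considered below vary continuously along these arcs.

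Both arcs have the same two endpoints. One is the density $g_+$ of $\log\theta+(1-\theta)Z$, where $\theta=(1-c)/c$; its ROC curve is $u^\theta$. The other is its mirror image $g_-$.

**Sign patterns.** A function has *pattern* $(-,+,-)$ if its domain splits into three consecutive, possibly empty, intervals on which it is $\le0$, $\ge0$, and $\le0$. Other patterns are defined likewise.

## Lemma 1

*For $f\in\mathcal L_c$, the following patterns hold.*

| | $g\in\mathcal T_c$ | $g\in\mathcal A_c$ | $g=g_+$ | $g=g_-$ |
|---|---|---|---|---|
| $V_g-V_f$ | $(-,+,-)$ | $(+,-,+)$ | $(-,+)$ | $(+,-)$ |
| $R_g-R_f$ | $(-,+,-)$ | $(+,-,+)$ | $(+,-)$ | $(-,+)$ |

*If $g\ne f$, then $V_g-V_f$ takes both strictly positive and strictly negative values.*

## Proof

Suppose a function tends to zero at both ends of an interval and its derivative has an alternating pattern. Then the function has that pattern with the last sign deleted. Indeed, it cannot change sign on the first or last interval of monotonicity, and on each other interval it can change only to the sign of its derivative.

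On an interval where $\log g$ is affine, the set $\{f>g\}$ is an interval. Hence, for the four columns, $g-f$ has patterns

$$(-,+,-,+,-),\qquad(+,-,+,-,+),\qquad(-,+,-,+),\qquad(+,-,+,-).$$

For $D=V_g-V_f$ we have $D'=u_f-u_g$ and $D''(\lambda)=(g-f)(\log\lambda)/\lambda$. Both $D$ and $D'$ vanish at $0$ and $\infty$. Deleting two signs gives the first row.

If $R_g'(u)-R_f'(u)$ is nonzero, it has the sign of $u_g-u_f$ at $\lambda=R_f'(u)$. Since $R_f'$ decreases, $R_g'-R_f'$ has the pattern of $-D'$ read backwards. Deleting one sign gives the second row.

Finally, if $D$ has only one sign, the ROC curves are ordered. Their areas are equal, so they coincide and $g=f$. ∎

## Theorem 1 (net benefit)

*Fix $c\in(1/2,1)$ and $\lambda>0$.*

*(a) As $f$ ranges over $\mathcal L_c$, the values of $V_f(\lambda)$ fill exactly the interval*

$$\Big[\min_{g\in\mathcal A_c}V_g(\lambda),\ \max_{g\in\mathcal T_c}V_g(\lambda)\Big].$$

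*(b) Every linear combination of $u_f(\lambda)$ and $v_f(\lambda)$ has the same range over $\mathcal L_c$ as over $\mathcal T_c\cup\mathcal A_c$.*

*(c) At the threshold $t=m$, the minimum net benefit over $\mathcal L_c$ is*

$$2m\sin\{\tfrac13\arcsin(2c-1)\}.$$

Part (b) covers a specified monotone miscalibration. If a predicted risk of $t$ corresponds to a calibrated risk of $t'$, the net benefit is $m\{v_f(\lambda_{t'})-\lambda_tu_f(\lambda_{t'})\}$.

## Proof

Fix $f\in\mathcal L_c$ and write $D_g=V_g-V_f$.

(a) Suppose $D_g(\lambda)<0$ for all $g\in\mathcal T_c$. By Lemma 1, each $D_g$ takes positive values on exactly one side of $\lambda$. This divides the arc into two disjoint open sets. The side is the right for $g_+$ and the left for $g_-$, which contradicts connectedness. The same argument for $-D_g$ on $\mathcal A_c$ gives the lower bound. Intermediate values are attained because $\mathcal T_c\cup\mathcal A_c$ is connected.

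(b) We claim that some $g\in\mathcal T_c\cup\mathcal A_c$ has $D_g(\lambda)=0$ and $D_g'(\lambda)\ge0$. Suppose not. Then no such $g$ equals $f$, and $D_g(\lambda)=0$ implies $D_g'(\lambda)<0$.

By Lemma 1, each $g\in\mathcal T_c$ satisfies exactly one of two open conditions:

- $D_g$ is positive somewhere to the left of $\lambda$;
- $D_g(\lambda)<0$, and $D_g$ is positive somewhere to the right.

The second is impossible for $g_-$, so the first holds on the whole arc. Similarly, each $g\in\mathcal A_c$ satisfies exactly one of these open conditions:

- $D_g$ is negative somewhere to the right of $\lambda$;
- $D_g(\lambda)>0$, and $D_g$ is negative somewhere to the left.

Again the second is impossible for $g_-$, so the first holds throughout. Thus $D_{g_+}$ is positive and later negative, contrary to its pattern. This proves the claim.

Exchanging left with right and $g_+$ with $g_-$ gives a member with $D_g(\lambda)=0$ and $D_g'(\lambda)\le0$. Since $u_f=-V_f'$ and $v_f=V_f-\lambda V_f'$, the point $(u_f(\lambda),v_f(\lambda))$ lies on the segment joining the corresponding points of these two members. Connectedness now gives (b).

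(c) Put $u=u_f(1)$, $v=v_f(1)$, and $J=v-u$, so that the net benefit is $mJ$. Among subjects with $X>0$, the log-likelihood ratio is $X+\log(u/v)$. Its control density $\tilde f$ is log-concave, with support starting at $\log(u/v)$.

Let $g$ be the density of $\log(u/v)+(1-u/v)Z$. Then $g-\tilde f$ has pattern $(+,-,+)$, so $V_g\ge V_{\tilde f}$ by the argument of Lemma 1. The c-statistic in this subgroup is therefore at most that of $g$, namely $v/(u+v)$. Taking mirror images, the c-statistic among those with $X<0$ is at most $(1-u)/(2-u-v)$. Splitting case–control pairs by subgroup gives

$$
\begin{aligned}
2c-1&\le J\Big\{1+\frac{uv}{u+v}+\frac{(1-u)(1-v)}{2-u-v}\Big\}\\
&=J\Big\{\frac32-\frac{J^2}4\Big(\frac1{u+v}+\frac1{2-u-v}\Big)\Big\}\le\frac{3J-J^3}2 .
\end{aligned}
$$

With $J=2\sin\phi$, the last expression is $\sin3\phi$, which proves the bound. For the Laplace shape with $\omega=1/2$, both subgroups are exponential and $u+v=1$, so equality holds. ∎

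## Theorem 2 (precision of the c-statistic)

*Let $\hat c$ be the sample c-statistic from independent samples of $n_1$ cases and $n_0$ controls.*

*(a) Over $\mathcal L_c$, the variance of $\hat c$ attains its maximum in $\mathcal T_c$ and its minimum in $\mathcal A_c$.*

*(b) If $(1+c)(n_1-1)\le(2-c)(n_0-1)$, and in particular if $n_0\ge2n_1$, then*

$$\max_{f\in\mathcal L_c}\operatorname{Var}(\hat c)=\frac{c(1-c)}{n_0n_1}\Big\{1+(n_1-1)\frac{1-c}{2-c}+(n_0-1)\frac{c}{1+c}\Big\}.\tag{1}$$

The right-hand side is the Hanley–McNeil formula. Some restriction on the sample sizes is necessary, because $g_-$ gives a larger variance when $n_1>n_0$.

## Proof

The standard variance formula is

$$n_0n_1\operatorname{Var}(\hat c)=c(1-c)+(n_1-1)\xi_0+(n_0-1)\xi_1,$$

where

$$\xi_0=\int_0^1R^2\,du-c^2,\qquad \xi_1=\int_0^1u^2\,dR-(1-c)^2=1-2\int_0^1uR\,du-(1-c)^2 .$$

For $g_+$ these are $\xi_0=c(1-c)^2/(2-c)$ and $\xi_1=c^2(1-c)/(1+c)$, which give the right-hand side of (1). For $g_-$ the two values are exchanged.

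(a) The differences $R_{g_\pm}-R_f$ integrate to zero and have the single-crossing patterns of Lemma 1. Integrating them against $u$ gives

$$\xi_1(g_-)\le\xi_1(f)\le\xi_1(g_+).\tag{2}$$

Hence some $g\in\mathcal T_c$ has $\xi_1(g)=\xi_1(f)$. For this $g$, the difference $R_g-R_f$ is orthogonal to all affine functions and has pattern $(-,+,-)$. Unless it vanishes, its middle interval has endpoints $u_1<u_2$.

Let $\ell$ be the secant of the concave function $R_g+R_f$ through $u_1$ and $u_2$. Then

$$\xi_0(g)-\xi_0(f)=\int_0^1(R_g-R_f)(R_g+R_f-\ell)\,du\ge0,$$

because the two factors have the same sign. Choosing $g\in\mathcal A_c$ instead reverses the inequality. Compactness of the arcs gives (a).

(b) Write $\gamma=c(1-c)$. We will prove that throughout $\mathcal L_c$,

$$(1+c)\xi_1+(2-c)\xi_0\le\gamma.\tag{3}$$

This suffices. Under the stated condition, $(n_0-1)\xi_1+(n_1-1)\xi_0$ is a nonnegative combination of $\xi_1$ and the left side of (3). The density $g_+$ maximizes the former by (2), and gives equality in (3).

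By the proof of (a), we need only consider $g\in\mathcal T_c$. Such a density is proportional to $e^{-\alpha x}$ on an interval with right endpoint $b>0$. Put $k_0=g(b-)$ and $k_1=e^bg(b-)\ge k_0$, with both zero if $b=\infty$.

At a cutoff $x$ in the support, with false and true positive rates $u$ and $v$, we have $g(x)=k_0+\alpha u$ and $e^xg(x)=k_1+(\alpha-1)v$. Since $dv/du=e^x$, the ROC curve satisfies

$$(k_0+\alpha u)\,dv=\{k_1+(\alpha-1)v\}\,du.$$

Integration gives $k_0+\alpha(1-c)=k_1+(\alpha-1)c$. Call this common value $\kappa$. As $k_1\ge k_0$, we obtain

$$\alpha\le c/(2c-1).\tag{4}$$

With $\tilde u=u-(1-c)$ and $\tilde v=v-c$, the differential equation becomes $(\kappa+\alpha\tilde u)\,dv=\{\kappa+(\alpha-1)\tilde v\}\,du$. Integration by parts gives $2\int\tilde u\tilde v\,du=\gamma-\xi_1$ and $2\int\tilde u\tilde v\,dv=\gamma-\xi_0$. Multiplying the equation by $2\tilde u$ and by $2\tilde v$ and integrating, we find

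$$2\alpha\xi_1=\kappa(2c-1)+(\alpha-1)(\gamma-\xi_1),\qquad 2(\alpha-1)\xi_0=-\kappa(2c-1)+\alpha(\gamma-\xi_0).$$

Adding these gives

$$\gamma-2\xi_0-\xi_1=\alpha\,(2\gamma-3\xi_0-3\xi_1).\tag{5}$$

The last factor is nonnegative. To see this, we use the inequality of Favard (1933): a nonnegative concave function $\varphi$ on $[0,1]$ satisfies $\int\varphi^2\le\frac43(\int\varphi)^2$. For $\varphi=R-u$ it reads

$$\xi_0+\xi_1-2\gamma+\tfrac13\le\tfrac13(1-4\gamma),$$

that is, $3(\xi_0+\xi_1)\le2\gamma$. We may therefore substitute (4) into (5), and rearranging gives (3). ∎

For the calibration slope we need a further inequality. Let $c_0=(\sqrt5-1)/2$ and $s_0=1-c_0=c_0^2=2-1/c_0$.

## Lemma 2

*Let $s_0\le s<1$, and let $W,W'$ be independent with a common log-concave density of variance at most $s^2$. Then $\mathbb Ee^W<\infty$ and*

$$\mathbb Ee^{\min(W,W')}\ge\frac{2(1-s)}{2-s}\,\mathbb Ee^W.$$

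Equivalently, the Gini index of $e^W$ is at most $s/(2-s)$, its value for the Pareto variable $e^{sZ}$. The proof is in the Appendix.

## Theorem 3 (precision of the calibration slope)

The Brier score and the information per subject about the calibration slope are

$$B=\mathbb E\{\pi(1-\pi)\},\qquad I=\min_a\mathbb E\{\pi(1-\pi)(\eta-a)^2\}.$$

If calibration is linear on the logit scale with slope $\beta>0$, the estimated slope from $n$ subjects has asymptotic variance $\beta^2/(nI)$ (Riley et al. 2021). Put $\overline V(\lambda)=\max_{g\in\mathcal T_c}V_g(\lambda)$ and

$$\underline B(m,c)=m\Big\{1-2\int_0^1(1-t)\overline V(\lambda_t)\,dt\Big\}.$$

*(a) If $c\ge c_0$, then $I>(2-1/c)^2B$ for every $m\in(0,1)$ and every $f\in\mathcal L_c$.*

*(b) If $c\ge c_0$, then*

$$0<(2-1/c)^2\,\underline B(m,c)\le\inf_{f\in\mathcal L_c}I\le(2-1/c)^2\,m,$$

*and $\underline B(m,c)/m\to1$ as $m\to0$. In particular, the constant in (a) cannot be increased.*

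*(c) If $1/2<c<c_0$, the inequality in (a) fails for some $f\in\mathcal L_c$ and all sufficiently small $m$.*

## Proof

Put $s=2-1/c$, so that $2(1-s)/(2-s)=2(1-c)$.

(a) Let $W$ have the population distribution of $\eta$ reweighted by $\pi(1-\pi)/B$. Its density is proportional to $\pi$ times the control density, so it is log-concave. Also, $I=B\operatorname{Var}(W)$.

Let $W'$ be an independent copy, and put $\Delta=W-W'$, $a=\mathbb Ee^W$, and $b=\mathbb Ee^{-W}$. The case and control distributions of $\eta$ are those of $W$ reweighted by $(1+e^W)/(1+a)$ and $(1+e^{-W})/(1+b)$. Hence

$$2(1-c)(1+a)(1+b)=1+\mathbb Ee^{\min(W,W')}+\mathbb Ee^{-\max(W,W')}+\mathbb Ee^{-|\Delta|}.$$

Suppose $\operatorname{Var}(W)\le s^2$. Applying Lemma 2 to $W$ and to $-W$ yields

$$1+\mathbb Ee^{-|\Delta|}\le2(1-c)(1+ab).\tag{6}$$

The variable $\Delta$ is symmetric and log-concave. For a nonnegative variable $S$ with a log-concave density, $(\mathbb ES^j/j!)^{1/j}$ is nonincreasing in $j$ (Barlow, Marshall, and Proschan 1963). Taking $S=|\Delta|$ gives $\mathbb E\Delta^{2j}\le(2j)!\,s^{2j}$, and so $ab=\mathbb Ee^\Delta\le1/(1-s^2)$. Then (6) implies

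$$\frac1{\mathbb Ee^{-|\Delta|}}\ge1+\frac{2s}{2-s-s^2}.\tag{7}$$

On the other hand, if $F$ is the distribution function of $W$, then $\mathbb E|\Delta|=4\operatorname{Cov}\{W,F(W)\}\le2s/\sqrt3$. Since $|\Delta|$ has a nonincreasing density, it is distributed as a uniform variable on $[0,1]$ times an independent nonnegative variable. The latter has mean at most $\zeta=4s/\sqrt3$. By Jensen's inequality and the bound $x\coth x\le1+x^2/3$,

$$\frac1{\mathbb Ee^{-|\Delta|}}\le\frac{\zeta}{1-e^{-\zeta}}\le1+\frac{2s}{\sqrt3}+\frac{4s^2}9 .$$

This contradicts (7), because $2/\sqrt3+4s/9<2/(2-s-s^2)$ on $[3/8,1)$, an interval containing $s_0$. Indeed, at $3/8$ the two sides are $1.321\ldots$ and $1.347\ldots$, and the right side has derivative at least $1/2$.

(b) We have $\mathbb E(\pi-t)_+=m(1-t)V_f(\lambda_t)$ and $B=m-2\int_0^1\mathbb E(\pi-t)_+\,dt$. Theorem 1 therefore gives $B\ge\underline B$, and $\underline B>0$ because $\overline V<1$.

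By Dini's theorem on the compact arc $\mathcal T_c$, $\overline V(\lambda)\to0$ as $\lambda\to\infty$. Dominated convergence gives $\underline B/m\to1$. These facts hold for every $c$.

The lower bound now follows from (a). For the upper bound, $I\le m\operatorname{Var}(X\mid Y=1)$, and this variance equals $s^2$ under $g_-$.

(c) Consider the asymmetric Laplace model in which, apart from a common additive constant, $X$ is $pZ-\frac q{1-q}Z'$ among controls and $\frac p{1-p}Z-qZ'$ among cases. Direct integration gives

$$1-c=\frac{(1-p)(1-q)}{(2-p)(2-q)}\Big(2+\frac{pq}{p+q-pq}\Big)=\frac{1-q}{2-q}\Big\{1-\frac{p^2}{2q}+O(p^3)\Big\}.$$

Holding $c$ fixed as $p\to0$, we obtain $q=s-(1-s)(2-s)p^2/(2s)+O(p^3)$. Thus

$$\operatorname{Var}(X\mid Y=1)=s^2+\{1-(1-s)(2-s)\}p^2+O(p^3).$$

The coefficient of $p^2$ is negative when $s<s_0$. Fix $p$ so that this variance is below $s^2$. As $I\le m\operatorname{Var}(X\mid Y=1)$ and $B/m\to1$, we have $I<s^2B$ for small $m$. ∎

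## Implementation

The exact ranges in Theorems 1 and 2 require only a search over $\omega$. For each shape, one finds $\rho$ from $c$ by monotone root-finding and evaluates the quantity of interest. The integrands are piecewise exponential. The two families do not depend on $m$ or on the threshold, so they need to be computed only once for each $c$.

For the calibration slope, if $c\ge c_0$, a sample of size

$$n\ge\frac{\beta^2c^2}{(2c-1)^2\,\varepsilon^2\,\underline B(m,c)}$$

gives an asymptotic standard error of at most $\varepsilon$ for every member of $\mathcal L_c$. As $m\to0$, the expected number of events that is necessary and sufficient for this guarantee tends to $\{\beta c/((2c-1)\varepsilon)\}^2$.

## Brief numerical illustration

The table compares the bounds with the equal-variance binormal model and with Newcombe's formula. All entries come from closed forms. The last three rows are large-sample, rare-outcome limits, with $\beta=1$.

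| | $c=0.70$ | $c=0.75$ | $c=0.80$ |
|---|---|---|---|
| Net benefit at $t=m$, divided by $m$: binormal | 0.289 | 0.367 | 0.448 |
| Net benefit at $t=m$, divided by $m$: minimum | 0.273 | 0.347 | 0.426 |
| Events for the slope, times $\varepsilon^2$: binormal | 1.82 | 1.10 | 0.71 |
| Events for the slope, times $\varepsilon^2$: worst case | 3.06 | 2.25 | 1.78 |
| Largest $\operatorname{Var}(\hat c)$, relative to Newcombe's formula | 1.28 | 1.36 | 1.45 |

At these values of $c$, no log-concave model has a net benefit at $t=m$ more than 6% below the binormal value. Sample size is much more sensitive. At $c=0.8$, the slope can require about 2.5 times as many events as the binormal calculation suggests.

## Remarks

For net benefit and the variance of the c-statistic, a sensitivity analysis over $\mathcal T_c$ and $\mathcal A_c$ is exhaustive: no other log-concave model gives a value outside the range they produce. The extremal member can change with the threshold, so the envelopes in Theorem 1 need not be decision curves of a single model.

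The two sample size criteria have opposite worst cases. For a rare outcome and $c\ge c_0$, the c-statistic is least precise under $g_+$, which has a long tail of high risks. The slope is, in the limit, least precise under $g_-$, which has a long tail of low risks. A distribution chosen to be conservative for one criterion can thus be optimistic for the other.

Log-concavity remains an assumption. It excludes discrete linear predictors and can fail with a strong binary predictor, and probit-normal risks need not satisfy it. We have treated $m$ and $c$ as known. We have not determined the exact minimum of $I$ at a fixed positive prevalence, or the sharp constant when $c<c_0$.

## Appendix

We prove Lemma 2. Put $c=1/(2-s)\ge c_0$ and $A=1-c$, and center $W$. Since $-\log P(W>w)$ is convex, we can write $W=Q(Z)$ with $Q$ concave and nondecreasing on $(0,\infty)$. Below, expectations of functions are taken at $Z$.

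Because $\mathbb Ee^{\min(W,W')}=2\mathbb E(e^{-Z}e^{Q})$, it suffices to show that

$$\Lambda(Q):=\mathbb E\{(A-e^{-Z})e^{Q}\}\le0$$

on the set $\mathcal Q$ of concave nondecreasing functions with $\mathbb EQ^2\le s^2$.

**Step 1: a minimizer.** Members of $\mathcal Q$ are locally uniformly bounded, by monotonicity and the second moment bound. For $k>0$, the function $Q(z)-Q'(k+)\min(z,k)$ is nondecreasing. Nondecreasing functions have nonnegative covariance, so

$$Q'(k+)^2\operatorname{Var}\{\min(Z,k)\}\le s^2.$$

The variance on the left tends to one as $k\to\infty$. Hence $Q(z)\le C+\delta z$ uniformly on $\mathcal Q$, for some $C$ and some $\delta<1$. It follows that $\mathbb Ee^Q$ is finite and that $\Lambda$ is continuous under pointwise convergence. By Helly's theorem and Fatou's lemma, $\mathcal Q$ is sequentially compact and $\mathbb EQ^2$ is lower semicontinuous.

Suppose $\Lambda>0$ somewhere on $\mathcal Q$, and let $Q$ minimize $\mathbb EQ^2$ subject to $\Lambda\ge0$. A function with $\Lambda>0$ can be shrunk slightly, so $\mathbb EQ^2<s^2$ and $\Lambda(Q)=0$. Adding a constant preserves the sign of $\Lambda$, so $\mathbb EQ=0$. Finally, $Q$ is nonconstant because $\Lambda(0)=A-1/2<0$.

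**Step 2: optimality conditions.** Let $\psi(z)=(A-e^{-z})e^{Q(z)}$. This function has mean zero and changes sign once, from negative to positive. Therefore $\mu:=\mathbb E(\psi Q)/\mathbb EQ^2>0$. Put $\chi=\psi-\mu Q$, so that

$$\mathbb E\chi=\mathbb E(\chi Q)=0.\tag{8}$$

Suppose $r$ is bounded and $Q+\epsilon r$ is concave and nondecreasing for small $\epsilon>0$. Then $\mathbb E(\chi r)\le0$. Otherwise, choose $a$ with

$$\mathbb E(Qr)/\mathbb EQ^2<a<\mathbb E(\psi r)/\mathbb E(\psi Q).$$

For small $\epsilon$, the function $(1-a\epsilon)(Q+\epsilon r)$ would have positive $\Lambda$ and a smaller second moment.

In particular, $\Xi(k):=\mathbb E\{\chi\min(Z,k)\}\le0$ for all $k$. Note that

$$\Xi(0)=\Xi'(0)=0,\qquad\Xi'(k)=\int_k^\infty\chi(z)e^{-z}dz,\qquad\Xi''(k)=-\chi(k)e^{-k}.$$

Moreover, $Q$ is affine on every interval where $\Xi<0$. If the measure $\nu=-Q''$ charged a compact subinterval $K$, the admissible direction $r(z)=-\int_K\min(z,k)\,\nu(dk)$ would give $\mathbb E(\chi r)>0$.

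**Step 3: the form of the minimizer.** Suppose $\{\Xi<0\}$ has a bounded component $(k_1,k_2)$. Both $\Xi$ and $\Xi'$ vanish at its endpoints. Hence $\chi$ is strictly positive, negative, and positive at some points $z_1<z_2<z_3$ inside it. The slope $\sigma$ of $Q$ on this component is positive, since otherwise $\chi$ would be increasing there.

Extend this affine piece to the whole line, let $\tau$ be its inverse, and set

$$\chi_0(w)=(A-e^{-\tau(w)})e^w-\mu w.$$

Then $\chi(z)=\chi_0(Q(z))$ on the component. The function $e^{-w}\chi_0''(w)=A-(1-1/\sigma)^2e^{-\tau(w)}$ is nondecreasing, so $\chi_0''$ has pattern $(-,+)$. Having been positive, negative, and positive, $\chi_0$ must therefore remain positive for $w\ge Q(z_3)$.

Concavity of $Q$ gives $z\ge\tau(Q(z))$. Thus $\chi(z)\ge\chi_0(Q(z))>0$ for all $z\ge z_3$, contradicting $\Xi'(k_2)=0$.

Consequently, there is a $k\in[0,\infty]$ such that $\chi=0$ on $(0,k)$ and $Q$ is affine on $(k,\infty)$. If $k=0$, then $\Lambda(Q)=\mathbb EQ=0$ forces $Q(z)=s(z-1)$, contrary to $\mathbb EQ^2<s^2$. So $k>0$, and

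$$A-e^{-z}=\mu Q(z)e^{-Q(z)},\qquad0<z<k.\tag{9}$$

On this interval, $Q$ increases strictly between finite limits $w_0<0$ and $w_1\le1$. On $(w_0,w_1)$, the variable $Q(Z)$ has density $\mu(1-w)e^{-w}$. Therefore

$$c=\mu|w_0|e^{|w_0|},\qquad\mathbb E(Q;Z<k)=\mu\{G(w_1)-G(w_0)\},\tag{10}$$

where $G(w)=(w^2+w+1)e^{-w}$. This function decreases on $(-\infty,0]$ and increases on $[0,1]$, and

$$G(1)=3/e=1.103\ldots<1.119\ldots=2s_0e^{s_0}=G(-s_0).\tag{11}$$

We finish by showing that both remaining cases force $c<c_0$.

**Step 4: the case $k<\infty$.** Let $\sigma<1$ be the slope of $Q$ beyond $k$. It is positive, since otherwise $\chi>0$ there, contrary to (8). Put $y=1-\sigma$ and $\tilde\mu=\mu e^{-w_1}$. The condition $\chi(k)=0$ and the two equations in (8) are equivalent to

$$\frac A{y^j}-\frac{e^{-k}}{(1+y)^j}=\tilde\mu(w_1+j\sigma),\qquad j=0,1,2.$$

Solving gives

$$e^{-k}=\frac{A(1-y^2)^2}{y^4},\qquad\tilde\mu=\frac A{y^3},\qquad w_1=2y-\frac1y .$$

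The tail mean $\mathbb E(Q\mid Z>k)=(y^2+y-1)/y$ must be positive, so $c_0<y<1$. Substituting into $\mathbb EQ=0$ and using (10) gives

$$G(w_0)=H(y):=y^2(1+y+y^2)e^{1/y-2y},\qquad\frac{H'(y)}{H(y)}=\frac{(1-y)(2y^3-1)}{y^2(1+y+y^2)}.$$

Thus $H$ first decreases and then increases on $[c_0,1]$, with $H(c_0)=G(-s_0)$ and $H(1)=G(1)$. By (11), $G(w_0)<G(-s_0)$, so $|w_0|<s_0$.

The function $y^{-3}e^{2y-1/y}$ has logarithmic derivative $(2y-1)(y-1)/y^2<0$ on $(c_0,1)$. Hence (10) gives

$$\frac c{1-c}=y^{-3}e^{2y-1/y}\,|w_0|e^{|w_0|}<c_0^{-3}s_0=\frac{c_0}{1-c_0}.$$

**Step 5: the case $k=\infty$.** Now (9) and (10) give $0<w_1\le1$ and

$$G(w_0)=G(w_1),\qquad\frac c{1-c}=\frac{|w_0|e^{-w_0}}{w_1e^{-w_1}}.$$

Regard $w_0$ and $w_1$ as functions of their common value of $G$. The logarithm of the last ratio then has derivative $e^{w_0}/w_0^2-e^{w_1}/w_1^2$. This is positive, because $\int_{w_0}^{w_1}(w-w^2)e^{-w}dw=0$ implies

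$$w_1^2e^{-w_1}-w_0^2e^{-w_0}=\int_{w_0}^{w_1}w^2e^{-w}dw>0.$$

The ratio is therefore largest when $w_1=1$, in which case $|w_0|<s_0$ by (11). So

$$\frac c{1-c}<s_0e^{1+s_0}=1.521\ldots<\frac{c_0}{1-c_0}.$$

Both cases contradict $c\ge c_0$. Hence $\Lambda\le0$ on $\mathcal Q$, which proves Lemma 2. ∎
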